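# Optimal Use of Common Random Numbers in Large-Scale Fixed-Budget Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random numbers (CRNs) are the standard tool for reducing the cost of ranking and selection, yet the budget guarantees of large-scale procedures use them only through the variances of pairwise differences. In this paper, we study how much CRNs can save when $k$ alternatives have jointly normal outputs. We show that the answer is governed by one function $\rho$ of the covariance matrix, which we call the *private variance*. For $\alpha\le1/8$, any procedure that selects a $\delta$-good alternative with probability $1-\alpha$ for all mean vectors needs a budget of order at least $k+\rho\delta^{-2}\log(1/\alpha)$. When the covariance matrix is known, we match this bound within a universal constant as $\alpha\to0$, for every covariance matrix, by using determinantal point processes to decide which alternatives share a random number stream. We also give a fixed-budget procedure for which order $k\log(1/\alpha)+\rho\delta^{-2}\log(k\sigma^2/(\rho\alpha))$ suffices, where $\sigma^2$ is the largest variance of a pairwise difference. The extra logarithm is necessary for some matrices. Procedures that share each stream between at most two alternatives can lose a factor of order $k/\log^2k$. Lastly, suppose that the covariance matrix is unknown, $\alpha$ is fixed, and $k/\log^2k$ exceeds a constant multiple of $\sigma^2/\delta^2$. We prove that the optimal worst-case budget, among procedures that do not revisit a stream, is then of order $k(1+\min\{\sqrt\rho/\delta,\sigma^2/\delta^2\})$.

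## 1. Introduction

Ranking and selection (R&S) uses simulation to choose, from $k$ alternatives, one whose mean performance is largest or nearly so. The problem goes back to Bechhofer (1954). What separates simulation from most physical experiments is that the experimenter controls the randomness and may run several alternatives on the same random number stream. This technique, known as common random numbers (CRNs), has been built into fixed-precision procedures (Nelson and Matejcik 1995, Kim and Nelson 2001) and fixed-budget procedures (Chick and Inoue 2001, Fu et al. 2007).

For large $k$, the main theoretical question is how the required budget grows. Median elimination (Even-Dar et al. 2002), knockout tournaments (Zhong and Hong 2022, Hong et al. 2022) and greedy procedures (Li et al. 2025) all achieve growth linear in $k$. Hong et al. (2022) chose the knockout structure for their fixed-budget procedure $\mathcal{FBKT}$ because it accommodates CRNs. If every pairwise difference has variance at most $\sigma^2$, their procedure finds an alternative within $\delta$ of the best, with any fixed probability, from a budget of order $k(1+\sigma^2/\delta^2)$. Zhang and Peng (2024) improve the accuracy of such procedures by clustering correlated alternatives, with a budget guarantee of the same order. Saad et al. (2023) bound the cost of best-arm identification with correlated arms, mainly in terms of pairwise variances, and leave open a sharp lower bound for arbitrary covariance matrices.

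Pairwise variances, however, can miss most of what CRNs offer. If the outputs are driven by a few common inputs, every pair of alternatives may be hard to compare even though a small group of them reveals all the noise in a stream. This raises two questions. Given the whole covariance matrix, what is the smallest budget of any procedure? And which alternatives should share a stream?

In this paper, we answer both questions through one quantity. Let $\Gamma$ be the covariance matrix of the differences from a reference alternative, and define

$$\rho=\max\Big\{\sum_{i=1}^kB_{ii}^2:\ B\in\mathbb R^{k\times k},\ BB^\top=\Gamma\Big\}.\tag{1}$$

Each $B$ writes the noise as a combination of $k$ independent sources, one assigned to each alternative. Thus $\rho$ is the largest total variance that the alternatives can be made to owe to their own sources, and we call it the *private variance*. It is of order $k\sigma^2$ for independent alternatives with equal variances, and it can be as small as order $\sigma^2$. For normal outputs and error probability $\alpha\le1/8$, we obtain three results.

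First, every procedure needs a budget of order at least $k+\rho\delta^{-2}\log(1/\alpha)$ to guarantee a good selection for all mean vectors (Theorem 1). This holds for each covariance matrix separately.

Second, the bound is attainable when the covariance matrix is known. The problem of choosing which alternatives share a stream has exponentially many variables. We show that it is solved exactly by a mixture of determinantal point processes and that its value is $\rho$ (Theorem 2). This determines the minimal budget within a universal constant as $\alpha\to0$ (Corollary 1). It also gives a fixed-budget procedure that, at fixed $\alpha$, is optimal up to the factor $1+\log(k\sigma^2/\rho)$ (Theorem 3). That factor is sometimes necessary (Proposition 2). The saving over pairwise procedures can be of order $k/\log^2k$ (Proposition 1).

Third, a large saving remains when the covariance matrix is unknown. For fixed $\alpha$, and $k/\log^2k$ larger than a constant multiple of $\sigma^2/\delta^2$, order $1+\min\{\sqrt\rho/\delta,\sigma^2/\delta^2\}$ observations per alternative suffice (Theorem 4). In the worst case, this is optimal among procedures that do not revisit a stream, and optimal up to a factor of order $\sqrt{\log k}$ among all procedures (Theorem 5).

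Several ingredients come from other areas. Optimizing over all groups of models that share a sample is the design problem of multilevel best linear unbiased estimation, where it is solved numerically (Schaden and Ullmann 2020, Croci et al. 2023). The formula for the expected projection under a determinantal process appears in Dereziński et al. (2020) and Mutný et al. (2020). The duality in Lemma 1 is known in quantum hypothesis testing (Yuen et al. 1975). Combining optimal designs with elimination is standard for linear bandits (Fiez et al. 2019), where the role of logarithmic factors has been studied by Maiti et al. (2026). Our elimination schedule follows the ideas of Even-Dar et al. (2002) and Agarwal et al. (2017), and our lower bounds use the change-of-measure method of Mannor and Tsitsiklis (2004) and Kaufmann et al. (2016).

The rest of the paper proceeds as follows. Section 2 formulates the problem and proves the lower bound. Section 3 develops the optimal design and the procedure. Section 4 treats unknown covariance matrices, and Section 5 concludes. Proofs not given in the text are in the appendices.

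## 2. Lower Bound Analysis for the Budget under CRNs

In this section, we state the model, describe the private variance, and show that it limits every procedure. We then show that pairwise procedures can be far from this limit. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.1. Problem Formulation

Let $\mathcal K=\{1,\dots,k\}$ with $k\ge2$, and let $X_{i,h}$ be the output of alternative $i$ on stream $h$.

**Assumption 1.** *The vectors $(X_{1,h},\dots,X_{k,h})$, $h=1,2,\dots$, are independent and normal with mean $\mu$ and covariance matrix $\Sigma$, which may be singular.*

A procedure with budget $N$ observes at most $N$ of the values $X_{i,h}$ and then selects an alternative $\varphi$. It may randomize, and it may choose each pair $(i,h)$ after seeing all earlier observations. We call it a *block procedure* if it fixes the set of alternatives to be run on a stream before seeing any output from that stream. All procedures that we construct are block procedures.

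For $\delta>0$, the *probability of good selection* (PGS) is $\mathbb P(\mu_\varphi\ge\max_i\mu_i-\delta)$. If the best mean exceeds all others by more than $\delta$, it equals the probability of correct selection.

**Definition 2.1.** *The minimal budget $N^*(\Sigma,\delta,\alpha)$ is the smallest $N$ for which some procedure, which may depend on $(\Sigma,\delta,\alpha)$, has $\mathrm{PGS}\ge1-\alpha$ for every $\mu\in\mathbb R^k$.*

We write $X_{i,h}=\mu_i+\langle w_i,Z_h\rangle$, where the $Z_h$ are independent standard normal vectors and the $w_i$ have Gram matrix $\Sigma$. Alternative 1 serves as an arbitrary reference. Put

$$Y_{i,h}=X_{i,h}-X_{1,h},\qquad\theta_i=\mu_i-\mu_1,\qquad v_i=w_i-w_1 .$$

Then $\Gamma=(\langle v_i,v_j\rangle)_{i,j}$ is the covariance matrix of the differences. Let $\sigma^2=\max_{i,j}\|v_i-v_j\|^2$, and assume $\sigma>0$.

### 2.2. The Private Variance

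For a probability vector $p$ on $\mathcal K$, let $G_p=\sum_ip_iv_iv_i^\top$. Negative powers of a matrix are taken on its range.

**Lemma 1.** *The quantity $\rho$ in (1) has the following properties.*

*(i) $\rho=\max_p(\operatorname{tr}G_p^{1/2})^2$.*

*(ii) If $p$ attains this maximum, every $v_i$ lies in the range of $G_p$ and satisfies $v_i^\top G_p^{-1/2}v_i\le\sqrt\rho$.*

*(iii) $\rho=\min\{\operatorname{tr}\Lambda:\Lambda\succeq v_iv_i^\top\text{ for all }i\}$. Moreover, $\sum_j\langle v_{i_j},o_j\rangle^2\le\rho$ for any indices $i_j$ and any orthonormal vectors $o_j$.*

For $A\subseteq\mathcal K$, let $\rho(A)$ be the private variance of the principal submatrix $\Gamma_A$. Lemma 1 gives

$$\rho(A)\le\min\{\rho,|A|\sigma^2\},\qquad\sigma^2/4\le\rho\le\operatorname{rank}(\Gamma)\,\sigma^2.\tag{2}$$

By part (iii), changing the reference alternative changes $\rho$ by a factor of at most 4. The same part gives a bound for factor models. Suppose that the noise consists of $d$ common factors plus independent terms with variances $\tau_i^2$. Then $\rho\le3(d\sigma^2+\sum_i\tau_i^2)$, however large $k$ is.

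### 2.3. Lower Bound Analysis

The next lemma says that one observation measures at most one direction of the underlying noise.

**Lemma 2.** *Fix a procedure with budget $N$. Let $\mathbb P_x$ be the law of its history when $\mu_i=\langle w_i,x\rangle$ for all $i$. There are vectors $u_1,\dots,u_N$ of norm at most one, which are functions of the history, such that for all $x,x'$,*

$$\mathrm{KL}(\mathbb P_x,\mathbb P_{x'})=\frac12\,\mathbb E_x\sum_{j=1}^N\langle u_j,x-x'\rangle^2.$$

We also use a standard consequence of the data processing inequality:

$$\mathbb P(E)\ge\tfrac12\ \text{ and }\ \mathbb Q(E)\le\alpha\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P,\mathbb Q)\ge\tfrac12\log\frac1{4\alpha}.\tag{3}$$

**Theorem 1.** *Suppose that Assumption 1 holds. For every $\Sigma$, $\delta>0$ and $\alpha\le1/8$,*

$$N^*(\Sigma,\delta,\alpha)\ge\max\Big\{(1-\alpha)k-1,\ \frac{\rho}{4\delta^2}\log\frac1{4\alpha}\Big\}.$$

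*Proof.* Consider a procedure with budget $N$ and $\mathrm{PGS}\ge1-\alpha$ for all $\mu$. Start from $\mu=0$ and raise $\mu_i$ to $2\delta$, so that $i$ is the only good alternative. The procedure behaves in the same way until it simulates $i$. Hence, under $\mu=0$, it simulates or selects $i$ with probability at least $1-\alpha$. Summing over $i$ gives $N+1\ge(1-\alpha)k$.

For the second bound, take $w_i\in\mathbb R^k$, and let $V$ have rows $v_i^\top$. Every $B$ in (1) equals $VO$ for an orthogonal matrix $O$. So there is an orthonormal basis $o_1,\dots,o_k$ with $b_i=\langle v_i,o_i\rangle\ge0$ and $\sum_ib_i^2=\rho$.

Fix $i$ with $b_i>0$, and let $t>2\delta/b_i$. Under $x=to_i$, alternative $j$ falls short of alternative $i$ by $t(b_i-\langle v_j,o_i\rangle)$. Under $x=-to_i$, it falls short of alternative 1 by $t\langle v_j,o_i\rangle$. The two shortfalls add up to more than $2\delta$, so no alternative is good under both signs.

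Therefore, for one of the signs, the alternatives that are bad under that sign are selected with $\mathbb P_0$-probability at least $1/2$. Lemma 2 and (3) give

$$t^2\,\mathbb E_0\sum_{j=1}^N\langle u_j,o_i\rangle^2\ge\log\frac1{4\alpha}.$$

Let $t$ decrease to $2\delta/b_i$ and sum over $i$. Since $\sum_i\langle u_j,o_i\rangle^2\le1$, we obtain $N\ge\sum_ib_i^2\log(1/(4\alpha))/(4\delta^2)$. $\square$

### 2.4. Pairwise Procedures

We call a procedure *pairwise* if it runs at most two alternatives on each stream. A knockout tournament with separate streams for its matches is an example.

**Proposition 1.** *For every $k\ge2$ there is a $\Sigma$ with $\rho\le(16\log k+1)\sigma^2$ for which the following holds. Under Assumption 1, any pairwise procedure with $\mathrm{PGS}\ge1-\alpha$ for all $\mu$, where $\alpha\le1/8$, needs*

$$N\ge\frac{(k-1)\sigma^2}{5\delta^2}\log\frac1{4\alpha}.$$

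In this example, every pairwise difference has variance at least $\sigma^2/3$. Reusing a stream across matches therefore does not help $\mathcal{FBKT}$, because the best alternative must still win its first match.

## 3. The Determinantal Block Elimination Procedure

In this section, we assume that $\Gamma$ is known. We first find the optimal way to share streams. We then turn it into a fixed-budget procedure and analyze the budget that the procedure needs.

### 3.1. The Optimal Block Design

To *run a block* $S\subseteq\mathcal K$ means to observe the differences $Y_S=(Y_i)_{i\in S}$ on a new stream. For $S\ne\emptyset$, this costs at most $|S|+1\le2|S|$ observations. Let $\Pi_S$ be the orthogonal projection onto $\operatorname{span}\{v_i:i\in S\}$. If each block $S$ is run $n_S$ times, the information matrix is $\sum_Sn_S\Pi_S$. Estimating every $\theta_i$ with variance at most one, from as few differences as possible, leads to the design problem

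$$\min_{n_S\ge0}\ \sum_Sn_S|S|\qquad\text{s.t.}\quad\sum_Sn_S\Pi_S\succeq v_iv_i^\top\quad\text{for all }i.\tag{4}$$

The objective is the trace of the information matrix, so the value is at least $\rho$ by Lemma 1(iii). That bound would be attained if we could measure arbitrary directions. The difficulty is that only the spans of actual alternatives are available. We show that this restriction costs nothing.

Let $p$ attain the maximum in Lemma 1(i), and write $G=G_p$. For $\lambda>0$, define the determinantal point process

$$P_\lambda(S)=\frac{\det\Gamma_S\prod_{i\in S}(p_i/\lambda)}{\det(I+G/\lambda)},\qquad S\subseteq\mathcal K,$$

where $\det\Gamma_\emptyset=1$.

**Lemma 3 (Dereziński et al. 2020, Mutný et al. 2020).** *$P_\lambda$ is a probability distribution, and $\sum_SP_\lambda(S)\Pi_S=G(G+\lambda I)^{-1}$.*

We mix these distributions over all scales $\lambda$ and define

$$\nu(S)=\frac1\pi\int_0^\infty P_\lambda(S)\,\lambda^{-1/2}\,d\lambda,\qquad S\ne\emptyset .$$

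**Theorem 2.** *For every $\Gamma$,*

$$\sum_S\nu(S)\Pi_S=G^{1/2}\qquad\text{and}\qquad\sum_S\nu(S)|S|=\sqrt\rho.\tag{5}$$

*Consequently, $n_S=\sqrt\rho\,\nu(S)$ solves Problem (4), and the optimal value is $\rho$.*

*Proof.* The integral defining $\nu(S)$ is finite, because $P_\lambda(S)\le1$ and $P_\lambda(S)=O(1/\lambda)$ as $\lambda\to\infty$. For every $g\ge0$,

$$\frac1\pi\int_0^\infty\frac{g}{g+\lambda}\,\lambda^{-1/2}\,d\lambda=\sqrt g .$$

Applying this identity to the eigenvalues of $G$ in Lemma 3 gives the first equation in (5). If $\nu(S)>0$, then $\det\Gamma_S>0$, and so $\operatorname{tr}\Pi_S=|S|$. Taking traces gives the second equation.

The design $\sqrt\rho\,\nu$ has cost $\rho$ and information matrix $\sqrt\rho\,G^{1/2}$. It is feasible by Lemma 1(ii) and optimal by Lemma 1(iii). $\square$

We next construct estimators from this design. Fix an intensity $t>0$, and put $a_i=G^{-1/2}v_i/t$. For $\nu(S)>0$, let $\beta_{i,S}\in\mathbb R^S$ be the coefficients of $\Pi_Sa_i$ in the basis $(v_j)_{j\in S}$. By (5) and Lemma 1(ii),

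$$\sum_St\nu(S)\Pi_Sa_i=v_i,\qquad\sum_St\nu(S)\|\Pi_Sa_i\|^2=\frac{v_i^\top G^{-1/2}v_i}{t}\le\frac{\sqrt\rho}{t}.\tag{6}$$

**Corollary 1.** *Under Assumption 1, for every $\Sigma$ and $\delta>0$,*

$$\frac{\rho}{4\delta^2}\le\liminf_{\alpha\to0}\frac{N^*(\Sigma,\delta,\alpha)}{\log(1/\alpha)}\le\limsup_{\alpha\to0}\frac{N^*(\Sigma,\delta,\alpha)}{\log(1/\alpha)}\le\frac{16\rho}{\delta^2}.$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, run all alternatives on a stream $0$. Run each block $S$ a further $\lceil t\nu(S)\rceil$ times, and let $\bar Y_S$ be the average. The cost is at most $2t\sqrt\rho+k(2^k+1)$. Select the largest of

$$\hat\theta_i=Y_{i,0}+\sum_St\nu(S)\,\beta_{i,S}^\top(\bar Y_S-Y_{S,0}).$$

This estimator is normal and unbiased. By (6), the noise of stream $0$ cancels and the variance is at most $\sqrt\rho/t$. With $t=8\sqrt\rho\,\delta^{-2}\log(2k/\alpha)$, all errors are at most $\delta/2$ with probability at least $1-\alpha$. $\square$

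The rounding cost in this proof is exponential in $k$, which is unacceptable for large-scale problems. We remove it by drawing the blocks at random and letting stream $0$ absorb the resulting imbalance.

**Estimator $\mathcal D(A,b)$**, for a set $A\subseteq\mathcal K$ and an allowance $b>0$.

**Step 1.** *Run $A$ on a new stream, labeled $0$. If $\rho(A)=0$, return $\hat\theta_i=Y_{i,0}$.*

**Step 2.** *Compute $\nu$ and $\beta_{i,S}$ from $(v_i)_{i\in A}$, with $t=b/(40\sqrt{\rho(A)})$. Draw independent Poisson counts $n_S$ with means $t\nu(S)$. If $\sum_Sn_S(|S|+1)>b$, reset all counts to zero.*

**Step 3.** *Run each block $S$ exactly $n_S$ times. With $S_h$ the block run on stream $h\ge1$, return*

$$\hat\theta_i=Y_{i,0}+\sum_h\beta_{i,S_h}^\top\big(Y_{S_h,h}-Y_{S_h,0}\big),\qquad i\in A.$$

**Lemma 4.** *Estimator $\mathcal D(A,b)$ uses at most $|A|+1+b$ observations. For each $i\in A$,*

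$$\mathbb P\Big(|\hat\theta_i-\theta_i|>40\sqrt{\rho(A)/b}\Big)\le1/10 .$$

### 3.2. The Procedure

The procedure works in rounds and takes an integer confidence parameter $L\ge1$. Define

$$\ell_r=2^{r-1}L,\qquad k_1=k,\qquad k_{r+1}=\lceil k_r2^{-\ell_r}\rceil .$$

Then $k_r=\lceil k2^{L-\ell_r}\rceil$. Let $R$ be the last index with $k_R\ge2$. For $r\le R$ we have $k2^{L-\ell_r}>1$, and hence

$$k_r\le2k\,2^{L-\ell_r}\le4k\,2^{-2^{r-1}},\qquad\ell_r\le L\log_2(2k).\tag{7}$$

Summing these bounds gives

$$\sum_{r\le R}\ell_rk_r\le6kL,\qquad\sum_{r\le R}4^r\ell_rk_r\le140kL,\qquad\sum_{r\le R}\ell_r\le2L\log_2(2k).\tag{8}$$

**Procedure $\mathcal{DBE}$ (determinantal block elimination)**

**Step 1. (Initialization):** *Set $L$ and the budget $N\ge54kL$. Let $\rho_r=\min\{\rho,k_r\sigma^2\}$, $\omega_r=(\rho_r\ell_r)^{1/3}$ and $\Omega=\sum_{r\le R}\omega_r$. Set $b_r=N\omega_r/(6\ell_r\Omega)$, $r=1$ and $\mathcal I_1=\mathcal K$.*

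**Step 2. (Estimation and Screening):** *Make $3\ell_r$ independent calls to $\mathcal D(\mathcal I_r,b_r)$. For each $i\in\mathcal I_r$, take the median of its estimates. Let $\mathcal I_{r+1}$ consist of the $k_{r+1}$ alternatives with the largest medians.*

**Step 3. (Stopping Rule):** *If $r=R$, select the alternative in $\mathcal I_{R+1}$. Otherwise, increase $r$ by one and return to Step 2.*

The tolerance $\delta$ is not an input. The reference alternative is simulated in every block, even after it has been eliminated. By (7), there are at most $1+\log_2\log_2(2k)$ rounds, and all simulations within a round can be run in parallel.

### 3.3. Analysis on the Budget

The following lemma places no condition on the dependence among the estimates of different alternatives.

**Lemma 5.** *Suppose that Step 2 uses any estimator with the following property, for deterministic numbers $\varepsilon_r$. Given the earlier rounds, the calls in round $r$ are independent, and each satisfies $\mathbb P(|\hat\theta_i-\theta_i|>\varepsilon_r)\le1/10$ for every $i\in\mathcal I_r$. Then*

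$$\mathbb P\Big(\max_i\mu_i-\mu_\varphi\le2\sum_{r\le R}\varepsilon_r\Big)\ge1-3\cdot2^{-L}.$$

**Theorem 3.** *Suppose that Assumption 1 holds and $\Gamma$ is known. The $\mathcal{DBE}$ procedure uses at most $N$ observations. There is a universal constant $C$ such that, for every $\mu$ and $\delta>0$, it has $\mathrm{PGS}\ge1-3\cdot2^{-L}$ whenever*

$$N\ge C\Big[kL+\frac{\rho}{\delta^2}\Big(L+\log\frac{k\sigma^2}{\rho}\Big)\Big].$$

*Proof.* By Lemma 4 and (8), the number of observations is at most

$$\sum_{r\le R}3\ell_r(k_r+1+b_r)\le27kL+N/2\le N .$$

By Lemma 4 and (2), Lemma 5 applies with $\varepsilon_r=40\sqrt{\rho_r/b_r}=40\,\omega_r\sqrt{6\Omega/N}$. So the selected mean is within $80\sqrt{6\Omega^3/N}$ of the best, with the stated probability.

It remains to bound $\Omega$. Let $\ell^*=L+\log_2(k\sigma^2/\rho)$, which is at least 1. The rounds with $\ell_r\le2\ell^*$ contribute at most $C(\rho\ell^*)^{1/3}$, because $\rho_r\le\rho$ and $\ell_r$ grows geometrically. In the other rounds, (7) gives

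$$\rho_r\le k_r\sigma^2\le2\rho\,2^{\ell^*-\ell_r}\le2\rho\,2^{-\ell_r/2}.$$

These rounds contribute at most $\sum_{\ell\ge1}(2\rho\,\ell\,2^{-\ell/2})^{1/3}\le C\rho^{1/3}$. Thus $\Omega^3\le C\rho\ell^*$, which proves the theorem. $\square$

Take $L=\lceil\log_2(3/\alpha)\rceil$ with $\alpha\le1/8$. Theorems 1 and 3 then have the following consequences.

- If $\rho\ge k\delta^2$ and $\alpha\le\rho/(k\sigma^2)$, the procedure is optimal within a universal constant.
- For fixed $\alpha$, it is optimal within a factor of order $1+\log(k\sigma^2/\rho)$.
- Its requirement never exceeds order $kL(1+\sigma^2/\delta^2)$, so it retains the linear growth in $k$ established by Hong et al. (2022).
- In the example of Proposition 1 with $\delta=\sigma/\sqrt k$ and fixed $\alpha$, it needs $O(k\log^2k)$ observations, whereas every pairwise procedure needs at least order $k^2$.

The extra logarithm cannot be removed in general.

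**Proposition 2.** *For every $k=2^d$ with $d\ge1$, there is a $\Sigma$ such that $N^*(\Sigma,\delta,1/8)\ge\rho\log_2k/(256\,\delta^2)$ for all $\delta>0$.*

**Remark 1.** The proof of Lemma 4 uses only the variances of linear combinations of the outputs. Theorem 3 therefore holds without normality, for independent and identically distributed streams. It also holds if the true covariance matrix of the differences is merely dominated by the matrix $\Gamma$ given to the procedure, with $\rho$ and $\sigma$ computed from $\Gamma$.

## 4. Implementing the Procedure with an Unknown Covariance Matrix

When the budget is large compared with $k^2$, one can simply estimate $\Gamma$. We use the following bound of Davidson and Szarek (2001). If $W$ is an $m\times d$ standard normal matrix with $m\le d$, then

$$\mathbb P\big(s_{\min}(W)\le\sqrt d-\sqrt m-x\big)\le e^{-x^2/2},\qquad\mathbb P\big(s_{\max}(W)\ge\sqrt d+\sqrt m+x\big)\le e^{-x^2/2}.\tag{9}$$

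It follows that the sample covariance matrix $\hat\Gamma$ from $C(k+L)$ complete streams satisfies $\Gamma\preceq4\hat\Gamma\preceq9\Gamma$ with probability at least $1-2^{-L}$. By Lemma 1(i), $\rho$ is monotone in $\Gamma$. So by Remark 1, Theorem 3 remains valid at an additional cost of $Ck(k+L)$ observations and $2^{-L}$ in error probability.

In large-scale problems, however, the budget is far below $k^2$. The rest of this section treats that case.

### 4.1. The Procedure

We use a random sample of the alternatives as control variates for the others. Control variates have been used in R&S before (Nelson and Staum 2006), and outputs at other parameter values have served as controls in Monte Carlo estimation (Borogovac and Vakili 2008, Boyaval and Lelièvre 2010). The observation that connects them to our problem is that $n$ randomly chosen controls leave an expected average residual variance of at most $\rho/n$. We equalize the remaining errors by two-stage sampling in the manner of Stein (1945).

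**Estimator $\mathcal V(A,n,m,M)$**, for positive integers $n$, $m$ and $M\ge2n+2$.

**Step 1.** *Draw $n$ controls from $A$, uniformly and with replacement. Run $A$ on $n+5$ new streams. Keep a maximal subset $U$ of the controls whose centered observations are linearly independent.*

**Step 2.** *For each $i\in A$, regress $Y_i$ on a constant and $Y_U$. Let $s_i^2$ be the unbiased estimate of the residual variance, and let $\bar s^2$ be the average of the $s_i^2$ over $A$. With $0/0=0$, set*

$$m_i=\min\big\{M,\ 2n+2+\lceil ms_i^2/\bar s^2\rceil\big\}.$$

**Step 3.** *Run $U$ and the reference on $2M$ new streams, and run each $i\in A$ on the first $m_i$ of them. Refit the regression of $Y_i$ on these $m_i$ streams. Return as $\hat\theta_i$ its fitted value at $\tilde Y_U$, the average of $Y_U$ over the last $M$ streams.*

**Lemma 6.** *Under Assumption 1, estimator $\mathcal V$ with $|A|\ge2$ uses at most $|A|(14n+m)+4Mn$ observations. Let $\kappa=\min\{\sigma^2,\rho/n\}$. For each $i\in A$,*

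$$\mathbb P\Big(|\hat\theta_i-\theta_i|>C\big(\sigma/\sqrt M+\sqrt{\kappa/m}\big)\Big)\le1/10 .$$

**Procedure $\mathcal{CVE}$ (control-variate elimination)**

**Step 1. (Initialization):** *Set $L$ and the budget $N\ge900kL$. Let $\bar n=\lceil k/\log_2(2k)\rceil$, $M=2\bar n+2$ and $n=\min\{\bar n,\lfloor N/(900kL)\rfloor\}$. Set $r=1$ and $\mathcal I_1=\mathcal K$.*

**Steps 2 and 3.** *Proceed as in $\mathcal{DBE}$, with $\mathcal V(\mathcal I_r,n,4^rn,M)$ in place of $\mathcal D(\mathcal I_r,b_r)$.*

The procedure needs no knowledge of $\Sigma$, $\rho$, $\sigma$ or $\delta$.

### 4.2. Analysis on the Budget

**Theorem 4.** *Suppose that Assumption 1 holds. The $\mathcal{CVE}$ procedure uses at most $N$ observations. There is a universal constant $C$ such that, for every $\mu$ and $\Sigma$, it has $\mathrm{PGS}\ge1-3\cdot2^{-L}$ whenever*

$$\frac{k}{\log^2(2k)}\ge C\,\frac{\sigma^2}{\delta^2}\qquad\text{and}\qquad N\ge C\,kL\Big(1+\min\Big\{\frac{\sqrt\rho}{\delta},\frac{\sigma^2}{\delta^2}\Big\}\Big).$$

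*Proof.* We have $M\le8k/\log_2(2k)$. By Lemma 6 and (8), the number of observations is at most

$$\sum_{r\le R}3\ell_r\big[k_r(14+4^r)n+4Mn\big]\le(672+192)\,nkL\le N.$$

By Lemmas 5 and 6, with the stated probability,

$$\max_i\mu_i-\mu_\varphi\le C\Big(\frac{R\sigma}{\sqrt M}+\min\Big\{\frac{\sigma}{\sqrt n},\frac{\sqrt\rho}{n}\Big\}\Big).$$

Since $R\le2\sqrt{\log_2(2k)}$, the first term is at most $C\sigma\log(2k)/\sqrt k$. If $n=\bar n$, the second term obeys the same bound, because $\rho\le k\sigma^2$. Otherwise $n\ge N/(1800kL)$. In either case, the two conditions of the theorem make the right-hand side at most $\delta$. $\square$

The term $k\sqrt\rho/\delta$ does not appear when $\Sigma$ is known. The next theorem shows that it is the price of not knowing $\Sigma$.

**Theorem 5.** *Suppose that Assumption 1 holds, and let $\bar\sigma,\bar\rho,\delta>0$. Consider a procedure with budget $N$ that has $\mathrm{PGS}\ge7/8$ for every $\mu$ and every $\Sigma$ with $\sigma\le\bar\sigma$ and $\rho\le\bar\rho$.*

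*(1) If it is a block procedure, then*

$$N\ge c\,k\Big(1+\min\Big\{\frac{\sqrt{\bar\rho}}{\delta},\frac{\bar\sigma^2}{\delta^2}\Big\}\Big).$$

*(2) For an arbitrary procedure, the same bound holds with $\bar\rho$ replaced by $\bar\rho/\log(k+\bar\sigma/\delta)$.*

Thus, for fixed $\alpha\le1/8$ and $k/\log^2(2k)\ge C\bar\sigma^2/\delta^2$, the $\mathcal{CVE}$ procedure attains the optimal order among block procedures on each of these classes.

## 5. Concluding Remarks

For independent normal alternatives, the budget needed for good selection is governed by the sum of the variances. We have shown that under CRNs the private variance takes its place. It bounds every procedure from below and is the exact value of the block design problem. It also governs the worst-case budget in large-scale problems with an unknown covariance matrix. Attaining it can require sharing a stream among more than two alternatives.

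Some questions remain open. At a fixed error probability, we have not determined which covariance matrices require the extra logarithm in Theorem 3. For unknown covariance matrices, our bounds are not shown to be tight between the regime of Theorem 4 and budgets of order $k^2$. Our results concern the number of observations only: the design in $\mathcal{DBE}$ requires a concave maximization and linear algebra in dimension up to $k$. We have neither optimized the constants nor tested the procedures numerically.

## Appendix A: Proof of Lemmas

### A.1. Proof of Lemma 1

The optimal values in (i) and (iii) depend only on $\Gamma$, since $\Lambda$ may be compressed to the span of the $v_i$. To identify them, take $v_i\in\mathbb R^k$ and let $V$ have rows $v_i^\top$. By the polar decomposition, the matrices $B$ in (1) are exactly the matrices $VO$ with $O$ orthogonal.

(i) Let $D=\operatorname{diag}(p)$. Then $\operatorname{tr}G_p^{1/2}$ is the sum of the singular values of $D^{1/2}V$, so

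$$\operatorname{tr}G_p^{1/2}=\max_O\operatorname{tr}(D^{1/2}VO)=\max_B\sum_i\sqrt{p_i}\,B_{ii}.$$

Changing the signs of columns, we may take $B_{ii}\ge0$. The maximum over $p$ is then $\max_B(\sum_iB_{ii}^2)^{1/2}=\sqrt\rho$.

(ii) Write $G=G_p$. By optimality and homogeneity, for $t>0$,

$$\operatorname{tr}(G+tv_iv_i^\top)^{1/2}\le\sqrt{(1+t)\rho}.\tag{10}$$

Suppose that $v_i$ is not in the range of $G$. For $t\le1$ we have $G+tv_iv_i^\top\succeq t(G+v_iv_i^\top)$, so the perturbation creates a new eigenvalue of order at least $t$. No eigenvalue decreases. The left-hand side of (10) then exceeds $\sqrt\rho$ by order $\sqrt t$, which is impossible for small $t$.

Hence $v_i$ is in the range of $G$. Differentiating (10) at $t=0$ on that range gives $v_i^\top G^{-1/2}v_i\le\sqrt\rho$.

(iii) By (ii), $\Lambda=\sqrt\rho\,G^{1/2}$ is feasible, and its trace is $\rho$. For any feasible $\Lambda$ and orthonormal $o_j$,

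$$\sum_j\langle v_{i_j},o_j\rangle^2\le\sum_jo_j^\top\Lambda o_j\le\operatorname{tr}\Lambda.$$

Taking the columns of an optimal $O$ shows that $\operatorname{tr}\Lambda\ge\rho$. Taking $\Lambda=\sqrt\rho\,G^{1/2}$ gives the last claim. $\square$

### A.2. Proof of Lemma 2

Under $\mathbb P_x$ we have $X_{i,h}=\langle w_i,Z_h+x\rangle$. Suppose that the $j$th request is $(i,h)$. Let $H$ be the span of the vectors $w_{i'}$ already observed on stream $h$.

If $w_i\in H$, the observation is a function of the history that does not depend on $x$, and we put $u_j=0$. We also put $u_j=0$ after the procedure stops. Otherwise, let $u_j$ be the unit vector along the component of $w_i$ orthogonal to $H$. Given the history, the observation is then equivalent to $\langle u_j,Z_h+x\rangle$.

By induction on $j$, the unobserved orthogonal components of the vectors $Z_h$ are conditionally independent and standard normal. So this quantity is conditionally $N(\langle u_j,x\rangle,1)$. The chain rule for the divergence gives the result. $\square$

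### A.3. Proof of Lemma 3

The Cauchy–Binet formula gives

$$\det\Big(I+\sum_iq_iv_iv_i^\top\Big)=\sum_S\det\Gamma_S\prod_{i\in S}q_i .$$

With $q_i=p_i/\lambda$, this shows that $P_\lambda$ sums to one.

Now append a vector $x$ with weight $z$. The Gram determinant of $x$ together with $(v_i)_{i\in S}$ is $\det\Gamma_S\,\|x-\Pi_Sx\|^2$. Comparing the coefficients of $z$ on both sides yields

$$x^\top(I+G/\lambda)^{-1}x=\sum_SP_\lambda(S)\,x^\top(I-\Pi_S)x .$$

Since $x$ is arbitrary, $\sum_SP_\lambda(S)\Pi_S=I-(I+G/\lambda)^{-1}=G(G+\lambda I)^{-1}$. $\square$

### A.4. Proof of Lemma 4

The cost bound holds by construction. If $\rho(A)=0$, the estimates are exact. Otherwise, by (5), the expectation of $\sum_Sn_S(|S|+1)$ is at most $2t\sqrt{\rho(A)}=b/20$. So the reset occurs with probability at most $1/20$.

Consider the estimator without the reset. The means cancel in each correction term, and

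$$\hat\theta_i-\theta_i=\Big\langle v_i-\sum_Sn_S\Pi_Sa_i,\ Z_0\Big\rangle+\sum_h\langle\Pi_{S_h}a_i,Z_h\rangle .$$

Given the counts, its second moment is

$$\Big\|v_i-\sum_Sn_S\Pi_Sa_i\Big\|^2+\sum_Sn_S\|\Pi_Sa_i\|^2 .$$

The counts are independent, with mean and variance $t\nu(S)$. By the first identity in (6), both terms have expectation $\sum_St\nu(S)\|\Pi_Sa_i\|^2$. By the second, the mean squared error is at most $2\sqrt{\rho(A)}/t=80\rho(A)/b$.

Chebyshev's inequality bounds the probability of an error above $40\sqrt{\rho(A)/b}$ by $1/20$. Adding the probability of the reset completes the proof. $\square$

### A.5. Proof of Lemma 5

Condition on the rounds before $r$. Call $i\in\mathcal I_r$ *inaccurate* if its median differs from $\theta_i$ by more than $\varepsilon_r$. This requires at least half of its $3\ell_r$ estimates to err by that much. By the Chernoff bound, the probability is at most $(2\sqrt{0.1\cdot0.9})^{3\ell_r}\le4^{-\ell_r}$.

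In particular, a fixed best alternative of $\mathcal I_r$ is inaccurate with probability at most $4^{-\ell_r}$. By Markov's inequality, at least $k_{r+1}$ alternatives are inaccurate with probability at most $k_r4^{-\ell_r}/k_{r+1}\le2^{-\ell_r}$.

Outside these two events, some retained alternative $j$ is accurate. Either the best of $\mathcal I_r$ is retained, or its median is at most that of $j$. In both cases the largest mean in contention falls by at most $2\varepsilon_r$.

Finally, $4^{-\ell_r}=2^{-\ell_{r+1}}$, and the $\ell_r$ are distinct integers starting at $L$. Hence $\sum_r(2^{-\ell_r}+4^{-\ell_r})\le3\cdot2^{-L}$. $\square$

### A.6. Proof of Lemma 6

Step 1 uses at most $(|A|+1)(n+5)\le9n|A|$ observations. Step 3 uses at most $\sum_im_i+2M(n+1)\le|A|(5n+m)+4Mn$. This gives the cost bound.

*Residual variances.* Almost surely, $(v_j)_{j\in U}$ is a basis of the span of the sampled controls. Let $d=|U|\le n$, and let $e_i$ be the distance from $v_i$ to this span. Then $e_i^2$ is the residual variance of $Y_i$ given $Y_U$.

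Let $i_1,\dots,i_{n+1}$ be independent and uniform on $A$. Let $f_j$ be the distance from $v_{i_j}$ to the span of $v_{i_1},\dots,v_{i_{j-1}}$. Gram–Schmidt orthogonalization and Lemma 1(iii) give $\sum_jf_j^2\le\rho$. The expectations $\mathbb Ef_j^2$ are nonincreasing in $j$. Therefore

$$\mathbb E\bar s^2=\mathbb E\frac1{|A|}\sum_{i\in A}e_i^2=\mathbb Ef_{n+1}^2\le\min\Big\{\sigma^2,\frac{\rho}{n+1}\Big\}\le\kappa .$$

If $e_i>0$, then given the controls, $s_i^2/e_i^2$ is distributed as $\chi_q^2/q$ with $q=n+4-d\ge4$. Hence $\mathbb E(e_i^2/s_i^2)\le2$, where the ratio is read as zero when $e_i=0$. By Markov's inequality, with probability at least $1-2/30$,

$$\bar s^2\le30\kappa\qquad\text{and}\qquad e_i^2/s_i^2\le60 .\tag{11}$$

*Estimation error.* Condition on Steps 1 and 2. The calculation that follows is the classical one for control variates (Lavenberg and Welch 1981). Write $Y_i=\theta_i+\beta^\top(Y_U-\theta_U)+\xi$, where $\xi\sim N(0,e_i^2)$ is independent of $Y_U$. With bars denoting averages over the first $m_i$ streams,

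$$\hat\theta_i-\theta_i=\beta^\top(\tilde Y_U-\theta_U)+\bar\xi+(\hat\beta-\beta)^\top(\tilde Y_U-\bar Y_U).$$

A linear change of coordinates lets us assume that $Y_U$ has identity covariance. Its centered scatter matrix $Q$ is Wishart with $m_i-1$ degrees of freedom and is independent of $\tilde Y_U-\bar Y_U$. Since $m_i\ge2n+2$, we have $\mathbb E\operatorname{tr}Q^{-1}=d/(m_i-d-2)\le1$.

Given the outputs of the controls, $\bar\xi$ and $\hat\beta-\beta$ are centered and uncorrelated, with covariances $e_i^2/m_i$ and $e_i^2Q^{-1}$. The mean squared error is thus at most

$$\frac{\Gamma_{ii}-e_i^2}{M}+\frac{e_i^2}{m_i}+e_i^2\Big(\frac1M+\frac1{m_i}\Big)\le\frac{3\sigma^2}{M}+2\,\frac{e_i^2}{s_i^2}\cdot\frac{\bar s^2}{m}.$$

The last step uses $1/m_i\le1/M+\bar s^2/(ms_i^2)$ when $e_i>0$. On the event (11), the bound is at most $3\sigma^2/M+3600\kappa/m$. Chebyshev's inequality at level $1/30$ completes the proof. $\square$

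## Appendix B: Proof of Propositions

### B.1. Proof of Proposition 1

Let $d=\lfloor16\log k\rfloor+1$, and draw $w_1,\dots,w_k$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, some pair has $|\langle w_i,w_j\rangle|>1/2$ with probability at most $k^2e^{-d/8}<1$. Fix vectors with no such pair. Then $1\le\|w_i-w_j\|^2\le3$ for $i\ne j$, and $\rho\le d\sigma^2$ by (2).

Let $\mathbb Q_0$ correspond to $\mu=0$. Let $\mathbb Q_i$ correspond to $\mu_i=t>\delta$, with all other means zero. We evaluate $\sum_i\mathrm{KL}(\mathbb Q_0,\mathbb Q_i)$ by the chain rule. The first observation on a stream contributes $t^2/2$. A second observation, with correlation $\gamma$ to the first, contributes

$$\frac{t^2(1+\gamma^2)}{2(1-\gamma^2)}\le\frac{5t^2}6 .$$

So the sum is at most $5Nt^2/6$.

At least $k-1$ indices satisfy $\mathbb Q_0(\varphi\ne i)\ge1/2$, whereas $\mathbb Q_i(\varphi\ne i)\le\alpha$. By (3), $5Nt^2/6\ge\frac{k-1}2\log(1/(4\alpha))$. Let $t$ decrease to $\delta$ and use $\sigma^2\le3$. $\square$

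### B.2. Proof of Proposition 2

Index the alternatives by $s\in\{\pm1\}^d$, and let $w_s=\sigma s/(2\sqrt d)$. The largest variance of a difference is $\sigma^2$, and $\rho\le d\sigma^2$.

Let $\mu_s=\langle w_s,x\rangle$ with $x\in\{\pm\gamma\}^d$ and $\gamma=8\delta/(\sigma\sqrt d)$. If $\varphi$ differs from $\operatorname{sign}(x)$ in $H$ coordinates, it falls short of the best by $8\delta H/d$. A PGS of at least $7/8$ therefore implies $\mathbb E_xH\le d/4$.

We apply Assouad's argument. Let $x^{(l)}$ be $x$ with coordinate $l$ reversed. By Lemma 2 and Pinsker's inequality,

$$\mathrm{TV}(\mathbb P_x,\mathbb P_{x^{(l)}})\le\gamma\Big(\mathbb E_x\sum_ju_{j,l}^2\Big)^{1/2}.$$

By Jensen's inequality, the average of the right-hand side over $x$ and $l$ is at most $\gamma\sqrt{N/d}$.

The probabilities of getting coordinate $l$ wrong under $x$ and under $x^{(l)}$ add up to at least $1-\mathrm{TV}(\mathbb P_x,\mathbb P_{x^{(l)}})$. Averaging gives $d/4\ge(d/2)(1-\gamma\sqrt{N/d})$. Hence

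$$N\ge\frac{d}{4\gamma^2}=\frac{d^2\sigma^2}{256\,\delta^2}\ge\frac{\rho\log_2k}{256\,\delta^2}.\qquad\square$$

## Appendix C: Proof of Theorem 5

Let $m\ge1$ be an integer. For part (1), set $d=2m+2$. For part (2), set $d=\lceil C_0m\log(km)\rceil$ with a large universal constant $C_0$. Let $\tau^2=256\,\delta^2m/d$.

Draw $w_1,\dots,w_k$ independently from $N(0,\tau^2I_d)$, each conditioned on $\|w_i\|^2\le32d\tau^2$. By (2), every resulting covariance matrix satisfies

$$\sigma^2\le2^{15}\delta^2m,\qquad\rho\le2^{15}\delta^2md .\tag{12}$$

We show that if these bounds are at most $\bar\sigma^2$ and $\bar\rho$ respectively, then $N\ge k(m+1)/8$.

Suppose instead that $N<k(m+1)/8$. Let $\mathbb Q_0$ be the law with these random vectors and $\mu=0$. Let $\mathbb Q_i$ be the law with $\mu_i=2\delta$ and all other means zero. Let $E_i$ be the event that $i$ is simulated at most $m$ times and is not selected. Since

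$$\sum_i\mathbb Q_0(E_i^c)\le1+\frac N{m+1}<1+\frac k8,$$

some $i$ has $\mathbb Q_0(E_i)>3/8$. The PGS guarantee gives $\mathbb Q_i(E_i)\le1/8$. We reach a contradiction by showing that these two probabilities differ by at most $1/4$.

Remove the conditioning from $w_i$ alone. By Markov's inequality, this changes each probability by at most $1/32$. Stop the procedure if it requests an $(m+1)$st observation of $i$, which does not affect $E_i$.

Let $W$ be the matrix whose rows are the vectors $Z_h$ of the distinct streams on which $i$ is observed. The observations of $i$ are $\mu_i\mathbf 1+Ww_i$. For fixed $W$, the divergence between $\mu_i=0$ and $\mu_i=2\delta$ is

$$\frac{2\delta^2}{\tau^2}\,\mathbf 1^\top(WW^\top)^{-1}\mathbf 1.\tag{13}$$

*Part (1).* A block procedure decides whether to include $i$ before seeing anything from the stream. Its history can therefore be generated from an $m\times d$ standard normal matrix $W$, the vector $\mu_i\mathbf 1+Ww_i$, and independent randomness whose law does not depend on $\mu_i$.

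Since $\mathbb E(WW^\top)^{-1}=I/(d-m-1)=2I/d$, the expectation of (13) is at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$. The two original probabilities differ by at most $1/8+2/32<1/4$.

*Part (2).* Label the streams in order of first use, so that only the first $km$ streams are used. By (9) and a union bound over at most $(km)^m$ subsets, the following holds with probability at least $15/16$ if $C_0$ is large: every matrix $W$ formed from at most $m$ of $Z_1,\dots,Z_{km}$ satisfies $WW^\top\succeq(d/4)I$.

Condition on such vectors $Z_h$ and on all $w_j$ with $j\ne i$. The procedure now chooses the rows of $W$ adaptively. Along each history, the conditional divergences of the successive observations of $i$ add up to (13) for the rows chosen. By the chain rule, the total divergence is at most $8\delta^2m/(\tau^2d)=1/32$. The two original probabilities differ by at most $1/8+2/32+1/16=1/4$.

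This proves the claim in both cases. It remains to choose $m$. For part (1), take

$$m=\Big\lfloor c\min\Big\{\frac{\sqrt{\bar\rho}}{\delta},\frac{\bar\sigma^2}{\delta^2}\Big\}\Big\rfloor .$$

For part (2), replace $\bar\rho$ by $\bar\rho/\log(k+\bar\sigma/\delta)$, and note that $\log(km)\le3\log(k+\bar\sigma/\delta)$ when $m\ge1$. For small $c$, the bounds in (12) are then at most $\bar\sigma^2$ and $\bar\rho$, and $N\ge k(m+1)/8$ gives the result. If $m=0$, the result follows from the bound $N\ge7k/8-1\ge3k/8$ of Theorem 1. $\square$
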